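# A short proof of the uniform theory for semi-supervised distribution learning

Claude

*Autonomous unpublished manuscript*

## Summary

Wen et al. (2025) obtained an exponential tail bound and a Gaussian process limit for a cross-fitted semi-supervised estimator of a distribution function. This note derives both results, under the same bracketing and consistency assumptions, from one elementary lemma. The idea is to chain along decreasing upper brackets. Every link is then nonpositive and has a sub-Gaussian upper tail, so the usual adaptive truncation is unnecessary. No maximal inequality, concentration theorem for suprema or Donsker theorem is assumed. The tail bound needs a proviso when the response is constant, and an example shows that it is false without one.

*Some key words*: Bracketing entropy; Cross-fitting; Gaussian process limit; One-sided chaining; Semi-supervised inference.

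## 1. Introduction

Confidence bands and goodness-of-fit tests for a distribution function $F$ require control of the estimation error over the whole real line. For the empirical distribution function, this control comes from the inequality of Dvoretzky et al. (1956) and the limit theorem of Donsker (1952). In the semi-supervised setting, one observes a labelled sample $\mathcal L=\{(X_i,Y_i)\}_{i=1}^n$ and further covariates $\{X_i\}_{i=n+1}^{n+m}$, where all $n+m$ pairs are independent copies of $(X,Y)$ and $Y$ has distribution function $F$. How much machinery is needed to recover the two classical guarantees for an estimator that uses these covariates?

Cross-fitting (Chernozhukov et al., 2018) was applied to semi-supervised inference on finite-dimensional parameters by Zhang & Bradic (2022) and Zrnic & Candès (2024). Wen et al. (2025) treated the whole distribution function, and their Theorem 1 gives both guarantees under a bracketing condition. More recently, Hirata et al. (2026) derived a Gaussian process limit for distributional treatment effects, assuming polynomial uniform covering numbers and a nonvanishing labelled fraction. Farina et al. (2026) proved uniform consistency and pointwise normality for survival curves with monotone predictions. Neither result contains the theorem of Wen et al. (2025).

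The standard route to such a theorem combines a bracketing maximal inequality, the bracketing central limit theorem of Ossiander (1987), and a concentration inequality for suprema such as that of Talagrand (1996). The first two are proved by chaining with adaptive truncation; see van der Vaart (1998, Ch. 19) and Pollard (2002). Truncation is used because a link with small variance need not have two correspondingly small sub-Gaussian tails.

This note replaces all three tools by Lemma 1, which is proved in full. Its starting point is that one tail suffices. Approximating a function from above bounds its empirical process from above, and the links of a decreasing approximation are nonpositive. Their upper tails are sub-Gaussian, with a scale given by the second moment alone. The bound from below follows by changing signs.

The scalar fact just mentioned is known (Maurer, 2003). Nested brackets, the cell-by-cell proof of tightness and conditioning on the training folds are also standard, and Kämper et al. (2026) used nested monotone bracketing covers to obtain explicit Orlicz norm bounds. Our contribution is to use the sign of the links to remove truncation, for which we know no earlier source, and to deduce the whole theorem from the resulting inequality. The supplement containing the original proof was not available to us, so our comparison is with the standard route described above.

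We use the following notation. Let $P$ be the law of $(X,Y)$, let $\|f\|=(Pf^2)^{1/2}$, and let $\mathbb 1_y$ be the indicator of $\{Y\le y\}$. An $\epsilon$-bracket is a set $[l,u]=\{f:l\le f\le u\}$ with $\|u-l\|\le\epsilon$. The logarithm of the least number of $\epsilon$-brackets covering a class $\mathcal F$ is $H(\epsilon,\mathcal F)$. For an index set $I$, put
$$
\mathbb P_If=|I|^{-1}\sum_{i\in I}f(X_i,Y_i),\qquad \mathbb G_I=|I|^{1/2}(\mathbb P_I-P).
$$
A Brownian bridge is a tight centred Gaussian process $\mathbb B$ with $\operatorname{cov}(\mathbb Bf,\mathbb Bg)=Pfg-Pf\,Pg$. Weak convergence is denoted by $\rightsquigarrow$.

## 2. One-sided chaining for the bias-amended estimator

### 2.1. *The cross-fitted estimator*

Fix $K\ge2$. Independently of the data, split the labelled indices into folds $\mathcal I_1,\ldots,\mathcal I_K$ of size $n_K=n/K$, and the unlabelled indices into folds $\mathcal J_1,\ldots,\mathcal J_K$ of size $m_K=m/K$. We condition on this split throughout. Let $\hat F_k(y\mid x)\in[0,1]$ be an estimate of the conditional distribution function, computed from the labelled data $\mathcal L_{-k}$ outside $\mathcal I_k$. The bias-amended estimator of Wen et al. (2025) is
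$$
\hat F_{\rm basd}(y)=\frac1K\sum_{k=1}^K\Big[\mathbb P_{\mathcal I_k\cup\mathcal J_k}\hat F_k(y\mid\cdot)+\mathbb P_{\mathcal I_k}\{\mathbb 1_y-\hat F_k(y\mid\cdot)\}\Big].\tag{1}
$$

### 2.2. *Uniform theory*

The assumptions are those of Wen et al. (2025).

*Assumption* 1. For a nonrandom function $F_0(y\mid x)\in[0,1]$, the envelopes $U_k(x)=\sup_y|\hat F_k(y\mid x)-F_0(y\mid x)|$ satisfy $\varrho_n=\max_k\|U_k\|=o_p(1)$.

*Assumption* 2. For constants $A_0<\infty$ and $\eta\in(0,2)$, each of the measurable classes $\mathcal G=\{F_0(y\mid\cdot):y\in\mathbb R\}$ and $\mathcal G_k=\{\hat F_k(y\mid\cdot):y\in\mathbb R\}$ satisfies $H(\epsilon,\cdot)\le A_0\epsilon^{-\eta}$ for all $\epsilon>0$.

Monotonicity in $y$, correct specification of $F_0$ and a rate for $\varrho_n$ are not required. We adopt the usual separability convention that suprema over $y$ can be computed on a countable set, as is automatic for right-continuous functions. It serves only to make suprema measurable and to make a centred process with zero variance vanish almost surely.

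Write $\gamma_n=m/(n+m)$, $\omega_n=K^{1/2}\gamma_n+\{K\gamma_n(1-\gamma_n)\}^{1/2}$ and $w_y=\mathbb 1_y-F_0(y\mid\cdot)$, and let
$$
\bar\sigma^2=\sup_y\{(1-\gamma_n)\operatorname{var}(\mathbb 1_y)+\gamma_n\operatorname{var}(w_y)\}.
$$

**Theorem 1** (Wen et al., 2025). *Let Assumptions 1–2 hold.*

(i) *There are constants $C,c>0$, not depending on $n$, $m$ or $\delta$, such that, if $\bar\sigma>0$ or $m\ge n$, then for $0<\delta\le2n_K^{1/2}\varrho_n^{(2-\eta)/4}$,*
$$
\operatorname{pr}\Big[\sup_y\big|n^{1/2}\{\hat F_{\rm basd}(y)-F(y)\}\big|\ge\{\bar\sigma+\omega_n\varrho_n^{(2-\eta)/4}\}\delta\Big]\le C\exp(-c\delta^2).\tag{2}
$$

(ii) *If $n,m\to\infty$ and $\gamma_n\to\gamma\in[0,1]$, then, in $\ell^\infty(\mathbb R)$,*
$$
n^{1/2}\{\hat F_{\rm basd}(y)-F(y)\}\rightsquigarrow(1-\gamma)^{1/2}\,\mathbb B_1\mathbb 1_y+\gamma^{1/2}\,\mathbb B_2w_y,\tag{3}
$$
*where $\mathbb B_1$ and $\mathbb B_2$ are independent Brownian bridges.*

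*Remark* 1 (*Random range*). Since $\varrho_n$ may be random, the upper restriction on $\delta$ is an event. For every fixed $\delta>0$, we bound the probability that this event and the deviation in (2) both occur. For nonrandom $\varrho_n$, this is literally (2).

*Remark* 2 (*Constant response*). The proviso in (i) is not printed in the original statement. It holds for all $n$ and $m$ unless $Y$ is almost surely constant, and for every law when $m\ge n$. Example 1 shows that (2) can fail without it.

*Remark* 3 (*Constants*). The proof gives $C=12+6K$ and an explicit $c$ depending on $K$, $A_0$, $\eta$ and the maximal variances of $\mathbb 1_y$ and $w_y$. Example 2 shows that the constants cannot both be free of $P$.

### 2.3. *An envelope inequality*

Both parts of Theorem 1 follow from the next result. Put $\alpha=1-\eta/2\in(0,1)$.

**Lemma 1.** *Let $\mathcal F$ be a class of measurable functions with*
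$$
H(\epsilon,\mathcal F)\le A\epsilon^{-\eta}\qquad(0<\epsilon\le1).\tag{4}
$$
*Suppose that $|f|\le U\le1$ for all $f\in\mathcal F$, where $\|U\|\le\rho\le1$. There is $L\ge1$, depending only on $A$ and $\eta$, such that, for every index set $I$ of size $N$ and every $t>0$,*
$$
\sup_{f\in\mathcal F}|\mathbb G_If|\le L\{\rho^\alpha+\rho t+t\min(1,tN^{-1/2})\}
$$
*outside an event of probability at most $3e^{-t^2}$.*

The lemma is used with three envelopes. The constant $1$ controls the leading term of the estimation error, $U_k$ controls the effect of estimating $F_0$, and the width of a bracket gives tightness. Complete proofs are in the Supplementary material below.

## 3. Two examples

These examples justify Remarks 2 and 3. They play no part in the proof.

*Example* 1 (*The proviso cannot be dropped*). Let $Y=0$, let $X$ be uniform on $(0,1)$, and take $m=K=2$ and $\pi_n=1/\log n$. Let $F_0(\cdot\mid x)=F$. Let $\hat F_k(\cdot\mid x)$ be the distribution function of a point mass at $-1$ if $x\le\pi_n$, and at $0$ otherwise. The assumptions hold with $\eta=1$ and $\varrho_n=\pi_n^{1/2}$, while $\bar\sigma=0$ and $\omega_n\sim2n^{-1/2}$.

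With probability at least $\pi_n^2(1-2\pi_n)$, both unlabelled covariates and at most half of the labelled ones lie in $(0,\pi_n]$. The scaled error at $y=-1$ is then at least $n^{1/2}\gamma_n/2$, which exceeds $\omega_n/3$ for large $n$. The value $\delta=\pi_n^{-1/8}/3$ is eventually in the permitted range, so (2) would give $\pi_n^2(1-2\pi_n)\le C\exp(-c\pi_n^{-1/4}/9)$. This is false for large $n$.

*Example* 2 (*The constants depend on the law*). For an integer $q$, let $Y$ be uniform on $(0,q)$ and $X=\lfloor Y\rfloor$. Let $F_0$ be the true conditional distribution function, let $\hat F_k(y\mid x)=F_0(y-1/\log n\mid x)$, and take $m=n^2$. Then $\varrho_n=1/\log n$ and $\bar\sigma^2\to1/(4q)$. Equally spaced values of $y$ give covers by $\lceil\epsilon^{-2}\rceil$ brackets, so Assumption 2 holds uniformly in $q$.

At $y=1/2,\ldots,q-1/2$, the limit in (3) has independent $N\{0,1/(4q)\}$ coordinates. For fixed $\delta$, the lower limit of the probability in (2) is therefore at least $1-\operatorname{pr}\{|N(0,1)|\le\delta\}^q$, which tends to $1$ as $q\to\infty$. Hence no pair $C,c$ serves for all $q$.

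## Supplementary material

### S1. *Proof of Lemma 1*

Write $\mathbb G=\mathbb G_I$. For a single function $g$ and any $s,t>0$,
$$
\|g\|\le s,\quad g\le sN^{1/2}/t\qquad\Longrightarrow\qquad\operatorname{pr}(\mathbb Gg>2st)\le e^{-t^2}.\tag{S1}
$$
Indeed, $h=tg/(sN^{1/2})$ is at most $1$, and $e^x\le1+x+x^2$ for all $x\le1$. Thus $Pe^h\le\exp(Ph+t^2/N)$, so $E\exp(t\mathbb Gg/s)\le e^{t^2}$, and Markov's inequality gives (S1). If $g\le0$, the second condition in (S1) holds for every $t$.

The lemma is trivial if $\rho=0$. Otherwise put $\epsilon_j=2^{1-j}\rho$, and for each $j\ge1$ fix a minimal cover of $\mathcal F$ by $\epsilon_j$-brackets. Given $f\in\mathcal F$, let $u_0=U$, and let $u_j$ be the minimum of $u_{j-1}$ and the upper end of a bracket of the $j$th cover containing $f$. Then
$$
f\le u_j\le u_{j-1}\quad(j\ge1),\qquad\|u_j-f\|\le\epsilon_j\quad(j\ge0).
$$
The link $u_j-u_{j-1}$ is therefore nonpositive, with norm at most $\epsilon_{j-1}=2\epsilon_j$. It is determined by the first $j$ brackets, so there are at most $\exp(jA\epsilon_j^{-\eta})$ such links as $f$ varies.

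Apply (S1) to each link at level $j$, with $s=2\epsilon_j$ and with $t_j=\{t^2+j(A+1)\epsilon_j^{-\eta}\}^{1/2}$ in place of $t$. Outside an event of probability at most $\sum_{j\ge1}e^{-t^2-j}\le e^{-t^2}$, we obtain $\mathbb G(u_j-u_{j-1})\le4\epsilon_jt_j$ for all $j$ and $f$. Since $f\le u_j$, we also have
$$
\mathbb G(f-u_j)\le N^{1/2}P(u_j-f)\le N^{1/2}\epsilon_j\to0\qquad(j\to\infty).
$$
Summing the links gives, for all $f\in\mathcal F$,
$$
\mathbb Gf\le\mathbb GU+4\sum_{j\ge1}\epsilon_jt_j\le\mathbb GU+8\rho t+L_0\rho^\alpha,
$$
where $L_0=4(A+1)^{1/2}\sum_{j\ge1}j^{1/2}2^{(1-j)\alpha}<\infty$. The class $-\mathcal F$ has the same entropy and envelope, so the same bound holds for $-\mathbb Gf$ outside a second event of probability at most $e^{-t^2}$.

Finally, $\mathbb GU\le2t\{\rho+\min(1,tN^{-1/2})\}$ outside a third such event. For $t\le N^{1/2}$ this is (S1) with $s=\rho+tN^{-1/2}$, and for $t>N^{1/2}$ it follows from $\mathbb GU\le N^{1/2}$. Take $L=\max(L_0,10)$. $\square$

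### S2. *Proof of Theorem 1*

*Step* 1 (*Decomposition*). Put $a=(1-\gamma_n)^{1/2}$ and $b=\gamma_n^{1/2}$, so that $(n/m)^{1/2}=a/b$ and $\omega_n=K^{1/2}b(a+b)$. Let $\mathbb G$ and $\mathbb G'$ be the independent empirical processes of the first $n$ and the last $m$ pairs, the latter including the unobserved responses. Set $d_{k,y}=\hat F_k(y\mid\cdot)-F_0(y\mid\cdot)$.

The $k$th summand in (1) equals $\mathbb P_{\mathcal I_k}\mathbb 1_y+b^2(\mathbb P_{\mathcal J_k}-\mathbb P_{\mathcal I_k})(\mathbb 1_y-w_y+d_{k,y})$. Averaging over $k$ gives $n^{1/2}(\hat F_{\rm basd}-F)=M+R$, where
$$
\begin{aligned}
M(y)&=a\,(a\mathbb G+b\mathbb G')\mathbb 1_y+b\,(b\mathbb G-a\mathbb G')w_y,\\
R(y)&=K^{-1/2}\,b\sum_{k=1}^K(a\mathbb G_{\mathcal J_k}-b\mathbb G_{\mathcal I_k})d_{k,y}.
\end{aligned}\tag{S2}
$$

Cutting the line at quantiles of $F$ covers $\{\mathbb 1_y\}$ by $O(\epsilon^{-2})$ $\epsilon$-brackets (van der Vaart, 1998, Example 19.6). Differences of members of two $\epsilon$-brackets lie in one $2\epsilon$-bracket. Hence $\mathcal E=\{\mathbb 1_y,w_y:y\in\mathbb R\}$ and each $\{d_{k,y}:y\in\mathbb R\}$ satisfy (4), with $A$ depending only on $A_0$ and $\eta$.

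The observations in $\mathcal I_k$ and $\mathcal J_k$ are independent of $\hat F_k$. Conditionally on $\hat F_k$, apply Lemma 1 to $\{d_{k,y}\}$ on each of these two folds, with $U=U_k$ and $\rho=\|U_k\|$. Now remove the conditioning, use $\|U_k\|\le\varrho_n\le1$, and take a union bound over the $2K$ folds. For $t\ge1$, outside an event of probability at most $6Ke^{-t^2}$,
$$
\sup_y|R(y)|\le L\omega_nt\,\big[2\varrho_n^\alpha+\min\{1,\,t\min(n_K,m_K)^{-1/2}\}\big].\tag{S3}
$$

*Step* 2 (*Tail bound*). Let $\sigma_1^2=\sup_y\operatorname{var}(\mathbb 1_y)$ and $\sigma_2^2=\sup_y\operatorname{var}(w_y)$, and let $\sigma$ be the smallest positive member of $\{\sigma_1,\sigma_2,1\}$. Put
$$
r=\varrho_n^{\alpha/2}=\varrho_n^{(2-\eta)/4},\qquad c^{1/2}=\sigma/(19LK^{1/2}),\qquad t=c^{1/2}\delta,\qquad C=12+6K.
$$
We may assume $t\ge1$, since otherwise $Ce^{-t^2}>1$.

By Lemma 1 with $U=\rho=1$, both $|\mathbb G|$ and $|\mathbb G'|$ are at most $3Lt$ on $\mathcal E$, outside an event of probability at most $6e^{-t^2}$. If $\sigma_1=0$, the first term of $M$ vanishes almost surely, and otherwise $a\le\bar\sigma/\sigma$. Likewise, either the second term vanishes or $b\le\bar\sigma/\sigma$. Thus, outside an event of probability at most $Ce^{-t^2}$, we have both (S3) and
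$$
\sup_y|M(y)|\le12Lt\,\bar\sigma/\sigma.
$$

Suppose also that $\delta\le2n_K^{1/2}r$, so that $0<tn_K^{-1/2}\le r$. If $m\ge n$, then (S3) and $\varrho_n^\alpha\le r$ give $\sup_y|R(y)|\le3L\omega_nrt$. If $m<n$, then $b<a$, and one of $\sigma_1,\sigma_2$ is positive because $\bar\sigma>0$. Hence $b\le\bar\sigma/\sigma$, and (S3) gives $\sup_y|R(y)|\le3L\omega_nt\le6LK^{1/2}t\,\bar\sigma/\sigma$. In either case,
$$
\sup_y|M(y)+R(y)|\le18LK^{1/2}\sigma^{-1}(\bar\sigma+\omega_nr)\,t<(\bar\sigma+\omega_nr)\,\delta.
$$
This proves (2).

*Step* 3 (*Gaussian limit*). In (S3), let $n,m\to\infty$ and then $t\to\infty$. Since $\omega_n\le2K^{1/2}$ and $\varrho_n=o_p(1)$, we get $\sup_y|R(y)|=o_p(1)$.

For $M$ we use the basic criterion for weak convergence (van der Vaart, 1998, Theorem 18.14). Bounded processes converge weakly to a tight limit if two conditions hold. First, their finite-dimensional distributions converge. Second, for every $\varepsilon>0$, there is a finite partition of the index set such that the probability of an oscillation exceeding $\varepsilon$ in some cell has upper limit at most $\varepsilon$.

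Fix $\rho\in(0,1]$ and partition $\mathcal E$ into at most $\exp(A\rho^{-\eta})$ cells, each contained in a $\rho$-bracket $[l,u]$. In each cell choose a member $f_0$, and apply Lemma 1 to the functions $(f-f_0)/2$ with $f$ in that cell, taking $U=\min(u-l,1)$ and $t^2=(A+1)\rho^{-\eta}$. Outside an event of probability at most $3\exp(-\rho^{-\eta})$, the oscillation of $\mathbb G$ in every cell is at most
$$
4L\big[\{1+(A+1)^{1/2}\}\rho^\alpha+t^2n^{-1/2}\big].
$$
The same holds for $\mathbb G'$ with $m$ in place of $n$. Letting $n,m\to\infty$ and then $\rho\to0$ verifies the second condition for $(\mathbb G,\mathbb G')$, viewed as one process on two disjoint copies of $\mathcal E$. The multivariate central limit theorem and independence give the first. Hence $(\mathbb G,\mathbb G')\rightsquigarrow(\mathbb B,\mathbb B')$, a pair of independent Brownian bridges.

By (S2), Slutsky's lemma and the continuous mapping theorem, (3) holds with
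$$
\mathbb B_1=(1-\gamma)^{1/2}\mathbb B+\gamma^{1/2}\mathbb B',\qquad\mathbb B_2=\gamma^{1/2}\mathbb B-(1-\gamma)^{1/2}\mathbb B'.
$$
This transformation is orthogonal, so $\mathbb B_1$ and $\mathbb B_2$ are again independent Brownian bridges. $\square$
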